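# Closed Forms Buy Depth with Margin: How Far Anonymous Propagator Layers Can Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagator layer sums walks of every length in one linear solve, and in exact arithmetic one such layer decides directed reachability. We determine how much of this survives when the solve is read with additive error $e^{-\Delta}$, and call $\Delta$ the margin. Our networks start from anonymous states and cap the absolute row sums of their gates at $1-e^{-\Delta}$. Their width, updates and gates are otherwise arbitrary, and gates may be signed. For fixed $L$ and $0<\delta<1$, and $3\log n\le\Delta\le n^{(1-\delta)/L}$, the worst-case reach of $L$ layers on pair states over $n$ vertices is $\Theta((\Delta/\log n)^L)$. A logarithmic margin therefore buys only bounded reach. Searching all acyclic graphs with a fixed number $L$ of such layers takes a margin of $n^{1/L}$, up to a logarithmic factor. For states on $k$-tuples and walks on $r$-tuples, with $k,r\le\log n$ and $\Delta\ge\log^3n$, the necessary and sufficient depth is $\Theta(1+\log n/(r\log\Delta))$. The lower bounds use no complexity assumption. They also show that directed reachability on unordered graphs is not definable in symmetric transitive closure logic with counting.

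## 1 Introduction

Closed forms appear to make depth unnecessary for search. Mohsenvand [1] proves that $L$ layers over two-step walks, started from anonymous states, reach exactly $2^L-1$ steps. The same paper introduces the propagator, which computes gates $G$ from a pair state and sums all walks as $(I-G)^{-1}$. One trained layer solves the benchmark of Saparov et al. [2] on graphs five times larger than its training graphs. The analysis in [1] names a price: for a given choice of gates, $D$ hops of weight $h$ cost a margin of $D\log(1/h)$. It does not say whether better gates or further layers avoid that price.

Sometimes they do. On a path, gates near one make hops almost free. On an undirected graph, a random walk finds the goal in polynomial time [3], so one layer at logarithmic margin is enough. A deep network can also walk backwards, restart failed walks and steer by what earlier layers found. A lower bound must defeat all of these.

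We prove that on directed graphs the price is unavoidable, for anonymous networks with capped gates and additive read-out error. The depth law returns with a new base, the margin divided by $\log n$ (Theorem 1; Table 1). States of higher order do not change this law, and walks on tuples multiply its exponent by only a constant times their arity (Theorem 2).

The hard graphs are built from an affine plane. A walker must repeatedly choose among directions that look alike, and a wrong choice erases its knowledge of where it came from. Nesting the construction defeats one layer at a time. The same graphs separate directed from undirected reachability in a counting logic (Section 4).

**Table 1 | Reach of $L$ anonymous layers on pair states.** The last three rows take $L$ fixed and $n$ large.

| Layer | Read-out | Reach |
|---|---|---|
| Two-step walks [1] | exact | $2^L-1$ |
| Propagator [1] | exact | all paths, with $L=1$ |
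| Propagator | $\Delta=\Theta(\log n)$ | $O(1)$ |
| Propagator | $3\log n\le\Delta\le n^{(1-\delta)/L}$ | $\Theta((\Delta/\log n)^L)$ |
| Propagator | $\Delta\ge2\lceil n^{1/L}\rceil\log n$ | all paths |

## 2 Walks, margins and reach

An input is a directed graph on a set $V$ of $n\ge5$ vertices, with a marked start $s$ and goal $t$. Logarithms are natural. A network of *order* $k\ge2$ keeps a state $z_u$ for each $u\in V^k$. It is *anonymous*: the initial state is a function of the atomic type of $u$, that is, of its equalities, edges and markers.

For a list $a$ of vertices, $z[a]$ denotes its pattern of equalities together with the states of all $k$-tuples drawn from it, indexed by positions in the list. A layer performs

$$z_u\leftarrow f\big(z[u],\ \{\!\{z[u,w]\}\!\}_{w\in V},\ (X^c_u)_c\big),\tag{1}$$

where $c$ ranges over finitely many channels.

A channel of *arity* $r\ge1$ walks on positions $(a,i)$, where $a\in V^r$ and $i$ belongs to a finite set of modes containing 1. It has real gate functions $g_{ii'}$, a source $\sigma$ and sinks $\sigma'_i$ with values in $[-1,1]$, and a cap $0<t_0<1$. It computes

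$$G_u\big((a,i),(a',i')\big)=\frac{t_0\,g_{ii'}(z[u,a,a'])}{\max\big(1,\ \sum_{a'',i''}|g_{ii''}(z[u,a,a''])|\big)},\tag{2}$$

$$X_u=\sum_{a,a',i'}\sigma(z[u,a])\,(I-G_u)^{-1}_{(a,1),(a',i')}\,\sigma'_{i'}(z[u,a']).\tag{3}$$

All these functions are arbitrary and may depend on $n$ and on the layer. The answer is a function of the final state at $(s,t,\dots,t)$.

The two-step layers of [1] have $k=2$ and no channels. Its propagator has $k=2$, $r=1$, one mode, sigmoid gates and source, the sink $[a'=u_2]$ and $t_0=0.99$.

A network *reaches $D$ at margin $\Delta$* if two conditions hold. First, every cap satisfies $t_0\le1-e^{-\Delta}$. Second, whatever errors of size at most $e^{-\Delta}$ are added to the sums $X_u$, it accepts when $t$ is within $D$ steps of $s$ and rejects when $t$ is unreachable. It *decides reachability* on a class of graphs if it reaches $n$ on that class. A network that works at one margin works at every larger one.

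**Theorem 1 (Depth–margin law).** *Fix $L\ge1$ and $0<\delta<1$. Let $n$ be large and $(k+1)\log n\le\Delta\le n^{(1-\delta)/L}$. The largest reach at margin $\Delta$ of an anonymous network with $L$ layers, order $k$ and arity 1 is*

$$\Theta\big((\Delta/\log n)^L\big),$$

*with constants depending only on $L$ and $\delta$. The upper bound on reach holds already on acyclic graphs.*

The next theorem lets depth and arity grow with $n$.

**Theorem 2 (Every order and arity).** *Let $\Delta\ge(k+r)\log n$.*

*(i) If an anonymous network with $L$ layers, order $k$ and arity $r$ decides reachability on acyclic graphs at margin $\Delta$, then $(4000\Delta)^{(2r-1)L}>n$.*

*(ii) If $d=\lfloor\Delta/(2r\log n)\rfloor\ge1$, some such network reaches $d^{\,L\max(1,\lfloor r/2\rfloor)}$ on all graphs.*

*Hence, for large $n$, $k,r\le\log n$ and $\Delta\ge\log^3n$, the least depth that decides reachability is $\Theta\big(1+\log n/(r\log\Delta)\big)$.*

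For $r=1$, fixed $k$ and $L$, and large $n$, the least margin that decides reachability thus lies between $n^{1/L}/4000$ and $2\lceil n^{1/L}\rceil\log n$.

The lower bounds also cover relative error in the propagator of [1], provided its source logits are at least $-\Delta$. Every $X_u$ is then at least $e^{-\Delta}/2$. A network that tolerates relative error $e^{-\Delta}$ therefore tolerates additive error $e^{-2\Delta-1}$.

## 3 Hiding a path

One pair of graphs defeats every network of a given depth and arity, and plain rounding supplies the errors.

**Theorem 3 (Hard pair).** *Let $L\ge1$, $\Delta\ge(k+r)\log n$, $h=(2r-1)L$, $q$ prime and $m=\lceil11\Delta/\log q\rceil$. If $n\ge(14mq^4)^h$, there are two acyclic graphs on $n$ vertices with the following properties.*

*(a) In one, $t$ is $2(5m+1)^h$ steps from $s$. In the other, $t$ is unreachable.*

*(b) Take any anonymous network with $L$ layers, order $k$, arity $r$ and caps at most $1-e^{-\Delta}$. Each channel has a grid of spacing $e^{-\Delta}$ such that, when the sums are rounded down to these grids, the final state at $(s,t,\dots,t)$ is the same on both graphs.*

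**The wire.** Put $R=5m$ and take columns $V_0=\{s\},V_1,\dots,V_R,V_{R+1}=\{t\}$. For $1\le c\le R$, the column $V_c$ is a copy of the points of $\mathbb F_q^2$ if $c\equiv3\pmod5$, and a copy of its lines otherwise. Write $\Lambda_\alpha$ for the vertical line with first coordinate $\alpha$.

*Slab* $i$ is $V_i\times V_{i+1}$. Its elements are *sites*, and $P$ is the set of all sites. Two strings $x^0,x^1\in\{0,1\}^P$ switch on the following sites and no others.

- For each point column $c$, slabs $c-1$ and $c$ join incident points and lines. Slabs $c-2$ and $c+1$ join each line to itself.
- Slabs $5,10,\dots,R-5$ join each vertical line to itself.
- Slab 0 joins $s$ to $\Lambda_0$. Slab $R$ joins $\Lambda_0$ to $t$ in $x^1$, and $\Lambda_1$ to $t$ in $x^0$.

Crossing a point column from $\Lambda_0$ leads to $\Lambda_0$ and to the non-vertical lines, and the latter are then cut off. So $s$ reaches $t$ in $x^b$ exactly when $b=1$.

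A walker standing on a point cannot tell which direction is vertical. To find out, it must give up the point. With probability $q/(q+1)$ it then holds a line that meets every vertical line. We make this precise with a game.

**The shuffle game.** A finite group $\Gamma$ acts on a set of sites, and so on strings. A player with $p$ pebbles and unlimited memory faces a hidden string. Each step has three parts.

1. The player keeps at most $p$ sites, chosen among those kept in the previous step and the one last probed. In the first step it keeps none.
2. The string is permuted by a uniformly random element of $\Gamma$ that fixes each kept site.
3. The player probes any site and learns its bit.

Two strings are *$(p,\epsilon)$-hidden* if, for every $T$ and every player making $T$ steps, the two laws of the transcript are within total variation $\epsilon T$. For the wire we take $\Gamma=\prod_{i=1}^R\mathrm{Sym}(V_i)$.

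**Lemma 1 (One pebble).** *The strings $x^0,x^1$ are $(1,q^{-m})$-hidden.*

More pebbles call for nesting. Given strings $x^b$ on $P$ and $y^b$ on $P'$, their *composite* on $P\times P'$ has $y^{x^b_e}$ in row $e$. Its group permutes the rows by $\Gamma$ and acts within each row by a separate element of the inner group $\Gamma'$.

**Lemma 2 (Each level costs a pebble).** *If $x^0,x^1$ are $(1,\epsilon)$-hidden and $y^0,y^1$ are $(p,\epsilon')$-hidden, their composites are $(p+1,\epsilon+2|P|\epsilon')$-hidden.*

**The graphs.** Let $W_0^b$ have vertices $s,o,t$, with edges $s\to o\to t$ if $b=1$ and no edges otherwise. To build $W_{j+1}^b$, take the vertices of the wire. At each site $e=(v,v')$ attach a copy of $W_j^{x^b_e}$ with terminals $s=v$ and $t=v'$. The hard pair is $W_h^0,W_h^1$, padded with isolated vertices. We show that each layer uncovers at most $2r-1$ levels of this nesting.

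## 4 What the graphs hide from other models

The graphs also defeat randomised procedures that hold few vertices. A *$p$-vertex sampler* holds at most $p$ vertices and never sees their names. It repeatedly draws a uniform vertex, sees the atomic type of the list made of $s$, $t$, the held vertices and the new one, and decides which to keep. Its memory and computation are unlimited. With $p=1$ it can run a random walk, and so decide undirected reachability in polynomially many draws.

**Theorem 4 (Samplers).** *Let $n\ge224^p$. A $p$-vertex sampler that decides reachability on acyclic $n$-vertex graphs with error at most $1/3$ needs at least $2^{\lfloor n^{1/p}/224\rfloor}/(3n^2)$ draws in the worst case.*

Lower bounds for jumping automata [4–6] allow numbered edges, and in [6] vertex names, but on directed graphs their pebbles walk only forwards. A sampler has no names, yet it finds in-neighbours as easily as out-neighbours. The two kinds of bound are incomparable.

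Undirected reachability remains too weak even when it is nested and combined with counting. The logic STC+C extends first-order logic with number variables, counting, and reachability in definable undirected graphs on tuples [7]. The logic TC+C allows directed graphs instead.

**Corollary 5.** *On finite graphs without a built-in order, no sentence of STC+C defines reachability from $s$ to $t$, even on acyclic graphs. Hence STC+C is strictly weaker than TC+C.*

Directed reachability is known to be harder than undirected reachability for monadic NP [8] and for symmetric Datalog [9]. Undirected reachability is known to lie outside deterministic transitive closure logic with counting [7]. To our knowledge Corollary 5 is new.

## 5 Discussion

For the networks studied here, a closed form changes the base of the depth law and leaves the law in place. This agrees with the experiments in [1], whose trained gates lose only two or three per cent per hop. Our graphs show that no rule for choosing gates keeps hops that cheap on all inputs.

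Several ingredients are borrowed. Nesting a graph against successive pebbles goes back to Cook and Rackoff [4], and locally invisible twists to Cai, Fürer and Immerman [10]. Rounding to a shifted grid is due to Saks and Zhou [11], and the recursion in Theorem 2(ii) is a randomised form of Savitch's [12]. Exponential decay of a given resolvent is classical [13] and appears in analyses of the range of graph networks [14]. Exact walk counts define the walk refinement of [15], one round of which determines reachability. We add the wire, the composition lemma, and the resulting bounds for gates that a deep network chooses adaptively.

The hypotheses mark the limits of the result. Anonymity is necessary at unlimited width, since two layers over named vertices can see the whole graph [1]. Some error is necessary, since one exact layer suffices. We do not cover signed solves that are well conditioned but violate the row cap. The constants are not optimised, and a factor $\log n$ remains open in the margin needed to search whole graphs.

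## A Proofs

### Lemma 1 (one pebble)

It suffices to treat deterministic players.

*Undoing the shuffles.* Let $e_i$ be the site probed in step $i$, let $\gamma_i$ be the product of the shuffles so far, and put $f_i=\gamma_i^{-1}e_i$. On input $x$ the answer is $x_{f_i}$. If step $i$ keeps the site probed in step $j$, call probe $j$ the *parent* of probe $i$, and call the pair a *link*.

Given $f_1,\dots,f_{i-1}$, the permutation $\gamma_i$ is uniform among those sending $f_j$ to $e_j$. So $f_i$ is uniform among the sites $f$ for which $(f_j,f)$ lies in the orbit of $(e_j,e_i)$. Without a parent, $f_i$ is uniform in its slab. The orbit of a pair of sites is determined by their slabs and by the equalities between their vertices.

A transcript therefore fixes the slabs, the links and the equalities along each link. Every *trajectory* $(f_i)$ that meets these constraints and gives the recorded bits has the same probability, and that probability does not depend on $x$.

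Call a link *loose* in two cases: its slabs differ by at least two, or they differ by one and the parent's vertex in the shared column is a non-vertical line. Other links are *tight*. Cutting the loose links splits the forest of probes into *pieces*. A trajectory is *bad* if some piece meets both slab 0 and slab $R$, and *good* otherwise.

*Good trajectories reveal nothing.* A translation $(\alpha,\beta)$ of the plane acts on all columns at once, as an element of $\Gamma$. It preserves the bits in slabs $1,\dots,R-1$. If $\alpha=0$ it preserves all bits. If $\alpha=1$ it carries $x^1$ to $x^0$ in slab $R$.

Take a good trajectory for $x^1$. Give a piece $K$ the value $\alpha_K=1$ if it meets slab $R$, and $\alpha_K=0$ otherwise. Define $\beta_K$ in the order in which the pieces begin. If $K$ hangs from a piece $K'$ by a link of the second loose kind, through a line of slope $\lambda$, put

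$$\beta_K=\beta_{K'}+\lambda(\alpha_K-\alpha_{K'}).$$

Otherwise put $\beta_K=0$. Translate each piece $K$ by $(\alpha_K,\beta_K)$.

Tight links keep their equalities, because both ends move together. Loose links of the first kind carry no equalities. For a loose link of the second kind, the two translations send the parent's line to the same line, so its equality or inequality is kept too.

Translated pieces that meet slab 0 have $\alpha_K=0$, and those that meet slab $R$ have $\alpha_K=1$. The result is thus a trajectory for $x^0$ with the same transcript. Pieces and slopes are unchanged, so subtracting the same translations inverts the map.

Each transcript therefore has the same probability of occurring with a good trajectory under both strings. The total variation is at most the probability of a bad trajectory.

*Bad trajectories are rare.* Call a probe *adopted* if the next step keeps it. With one pebble, a probe has at most one adopted child. So in a piece with several probes, the adopted ones form a chain and each remaining probe is a child of one of them. Tight links change the slab by at most one. A bad trajectory therefore contains a tight chain of adopted probes from a slab $\le1$ to a slab $\ge R-1$, or the reverse.

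Fix the step at which this chain starts, and suppose it runs rightwards. An *attempt* at a point column $c$ begins with an adopted probe in slab $c$ whose parent lies in slab $c-1$. It lasts while the kept site stays in slab $c$. It *succeeds* if it ends by adopting a child in slab $c+1$. Its *direction* is then that of the line in the last kept site of slab $c$.

Condition on the whole trajectory before the attempt's first probe, and let $v$ be the point in that probe's parent. Let $\rho$ be an invertible affine map fixing $v$. It preserves the bits in slabs $c-1$, $c$ and $c+1$. Apply $\rho$ to the attempt's probes in these three slabs, and leave its other probes alone.

The first link keeps its equality or inequality because $\rho$ fixes $v$. Every later link either has both ends moved by $\rho$ or spans at least two slabs. So this map preserves the transcript and the probability, and it moves the direction by $\rho$. Such maps are transitive on the $q+1$ directions. The attempt is therefore equally likely to succeed in each direction.

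Now sum over the possible starting steps of the next successful attempt at $c$. Given any history that ends outside an attempt at $c$, the probability that this attempt exists and is vertical is at most $1/(q+1)$. Along a tight chain, the first successful attempt at each of the $m$ point columns must be vertical, and these attempts occur in order. Successive conditioning bounds the probability by $(q+1)^{-m}$.

Leftward chains are treated in the same way, with attempts in slab $c-1$ and the invariant slabs $c-2,c-1,c$. A union bound over the $T$ starting steps gives $Tq^{-m}$. □

### Lemma 2 (each level costs a pebble)

The hidden composite consists of an outer string $\xi$ and, in each row $e$, a string $\eta_e$ in the orbit of $y^{\xi_e}$. Let $A$ be the kept set, $A_e$ its part in row $e$, and $\bar A$ the set of rows it meets. A shuffle acts as follows, with independent randomness.

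- It permutes $\xi$ by a uniform element of the pointwise stabiliser $\Gamma_{\bar A}$.
- For $e\in\bar A$, it permutes $\eta_e$ by a uniform element of $\Gamma'_{A_e}$.
- It redraws every other $\eta_e$ uniformly from the orbit given by the new bit $\xi_e$.

A *visit* to row $e$ begins with a probe in that row while $A_e=\emptyset$, and continues through the following steps with $A_e\neq\emptyset$. During a visit $\xi_e$ is constant, and the row behaves as a fresh inner game on $y^{\xi_e}$. Steps that probe another row count as ignored probes of this game. The visit is *exposed* at its first step with $|A_e|=p+1$, if there is one. At that step $\bar A=\{e\}$.

*A modified game.* Answer each visit before its exposure from an inner game on $y^0$, whatever $\xi_e$ is. At exposure, draw $\eta_e$ from its conditional law in the inner game on $y^{\xi_e}$, given the visit's record so far, and then continue truthfully. If the record has probability zero there, draw any string in the orbit.

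Make this change one row at a time. For row $e$, an inner player with $p$ pebbles can simulate the whole game, including $\xi$. It forwards to its own oracle the unexposed parts of the visits to $e$ that have $\xi_e=1$. It keeps nothing between visits, and it performs the conditional redraw at each exposure.

If its oracle holds $y^0$, this gives the game with row $e$ modified. If its oracle holds $y^1$, it gives the game with row $e$ unmodified, since redrawing a hidden variable from its conditional law changes nothing. Visits with $\xi_e=0$ have the same law in both games. The player makes at most $T$ steps, so modifying all rows moves the transcript by at most $|P|\epsilon'T$ on each input.

*Simulating the modified game.* This game reads $\xi$ only at exposures. An outer player with one pebble simulates it by maintaining a known $\pi\in\Gamma$ with $\xi=\pi\zeta$. Here $\zeta$ is the string that its oracle will present at the next probe. Initially $\pi$ is the identity and $\zeta$ is uniformly shuffled, which is harmless because the game begins with a uniform shuffle.

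At a step without an exposure, the player draws $\gamma\in\Gamma_{\bar A}$ itself and replaces $\pi$ by $\gamma\pi$. At an exposure of row $e$, it probes $\pi^{-1}e$, learns $\xi_e$, and keeps that site. The oracle then applies a uniform $\gamma$ fixing $\pi^{-1}e$. This permutes $\xi$ by $\pi\gamma\pi^{-1}$, which is uniform in $\Gamma_e=\Gamma_{\bar A}$, as required.

The two modified games are therefore within $\epsilon T$. The triangle inequality finishes the proof. □

### Theorem 3 (hard pair)

*Size and distance.* A column has at most $\frac32q^2$ vertices. So $|P|\le11.25\,mq^4$, and the wire has at most $2mq^4$ vertices besides $s$ and $t$. Each level multiplies the number of non-terminal vertices by at most $13.25\,mq^4$. Hence $W_h^b$ has at most $(14mq^4)^h$ vertices.

By induction, $W_h^b$ is acyclic, $s$ reaches $t$ exactly when $b=1$, and the distance is then $2(5m+1)^h$. This proves (a).

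*Blocks.* The copies of $W_j$ inside $W_h$ are the *blocks of height $j$*. They are indexed by $P^{h-j}$. A block's *interior* consists of its non-terminal vertices, and blocks of equal height have disjoint interiors. For $y\in\{0,1\}^{P^{h-j}}$, let $H_j(y)$ be the graph on $V$ whose block at $e$ is $W_j^{y_e}$.

A rule assigning states is *invariant* if it respects isomorphisms of marked graphs. It is *$j$-local* if the state $z_u$ in $H_j(y)$ depends on $y$ only through the bits of the blocks whose interiors contain an entry of $u$. A block's bit determines the bits of its sub-blocks, so $j$-local states are $j'$-local for $j\le j'\le h$. Initial states are invariant. They are 0-local because every edge has an end interior to a block of height 0.

**Lemma 3.** *Let $z$ be invariant and $j$-local, and let $j+p\le h$. Let $y,y'$ differ only at one block $B$ of height $j+p$, whose interior avoids the list $u$. Consider a $p$-vertex sampler that is shown $z[u,\mathrm{held},w]$ at each draw $w$. After $T$ draws, its transcripts on $H_{j+p}(y)$ and $H_{j+p}(y')$ are within total variation $n^2q^{-m}T$.*

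*Proof.* The height-$j$ blocks inside $B$ are indexed by $P^p$, and their bits form one of the two $p$-fold composites of $x^0,x^1$. By Lemmas 1 and 2 and induction, these composites are $(p,(3|P|)^{p-1}q^{-m})$-hidden. Also $(3|P|)^{p-1}\le|P|^{2p}\le n^2$.

The composite group acts on the interior of $B$. It permutes the wire vertices at each of the $p$ levels and carries the height-$j$ blocks along rigidly. It fixes all other vertices. Let $H(\xi)$ be the graph with bits $\xi\in\{0,1\}^{P^p}$ inside $B$ and with the common bits of $y,y'$ outside. Each $\gamma$ is then an isomorphism from $H(\xi)$ to $H(\gamma\xi)$.

For each interior vertex $w$ of $B$, choose a height-$j$ block $e(w)$ inside $B$ that contains $w$, possibly as a terminal. A permutation fixing the site $e(w)$ fixes $w$.

A player simulates one draw as follows. It keeps the sites $e(w')$ of the held vertices interior to $B$. It picks $w\in V$ uniformly and probes $e(w)$, or an arbitrary site if $w$ is not interior to $B$. By locality it knows every bit needed to compute $z[u,\mathrm{held},w]$ in the current graph $H(\xi)$.

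Let $\gamma$ be the product of the shuffles so far. By invariance, the computed value equals $z[u,\gamma^{-1}\mathrm{held},\gamma^{-1}w]$ in the original graph. The vertex $\gamma^{-1}w$ is a fresh uniform draw, and the preimage of a vertex does not change while it is held. So the simulated transcript has exactly the sampler's law, and hiddenness gives the bound. □

**Lemma 4.** *Take the parameters of Theorem 3, let $p=2r-1$, and let $j+p\le h$. If the states entering a layer are invariant and $j$-local, there are grids for its channels that make the states leaving it invariant and $(j+p)$-local.*

*Proof.* Put $\epsilon=e^{-10\Delta}$, so that $n^2q^{-m}\le\epsilon$. Fix $u$, and let $y,y'$ be as in Lemma 3.

*The multiset.* A single draw reveals $z[u,w]$ for a uniform $w$. So each value's frequency differs between the two graphs by at most $\epsilon<1/n$. Frequencies are multiples of $1/n$, so the multisets in (1) are equal.

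*The sums.* Start at $(a,1)$ with $a$ uniform, and run the chain with substochastic matrix $|G_u|/t_0$ for $\ell$ steps. Let $Y_\ell$ be the product of the source at the start, the signs of the gates used and the sink at the end. Put $Y_\ell=0$ if the chain is killed. Then $|Y_\ell|\le1$ and

$$X_u=n^r\sum_{\ell\ge0}t_0^\ell\,\mathbb E\,Y_\ell.\tag{4}$$

A sampler simulates one step from $(a,i)$ as follows. Put $N=\lceil24\Delta\rceil n^{2r}$.

1. It draws $N$ independent tuples $a'$ and rounds the observed frequencies of $z[u,a,a']$ to the nearest multiples of $n^{-r}$. By Hoeffding's inequality this gives the exact frequencies, except with probability $2n^re^{-N/(2n^{2r})}$.
2. From these frequencies it computes the denominator of (2). It then chooses, with the correct probabilities, either to be killed or a next mode and a value of $z[u,a,a']$.
3. Unless killed, it draws up to $N$ further tuples and moves to the first with that value. This fails with probability at most $e^{-N/n^r}$.

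The step fails with probability at most $3n^re^{-12\Delta}\le\epsilon$, in which case the sampler outputs an arbitrary value in $[-1,1]$. The sampler holds only $a$ and the first $r-1$ entries of $a'$, since the last entry is the current draw. That is $p$ vertices.

Simulating $Y_\ell$ takes at most $r(1+2N\ell)$ draws. By Lemma 3, its means on the two graphs differ by at most

$$2\epsilon r(1+2N\ell)+4\ell\epsilon\le8rN\epsilon(\ell+1).$$

We have $\sum_\ell(\ell+1)t_0^\ell=(1-t_0)^{-2}\le e^{2\Delta}$. So by (4), changing one block moves $X_u$ by at most $8rNn^re^{-8\Delta}$.

*Rounding.* Fix $u$ and the bits of the at most $k$ blocks of height $j+p$ whose interiors meet $u$. Change the other blocks, of which there are at most $n$, one at a time. The multiset stays the same, and $X_u$ stays in a closed interval of length

$$\eta=8rNn^{r+1}e^{-8\Delta}\le200\Delta^2n^{3r+1}e^{-8\Delta}.$$

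Each channel has at most $(2n)^k$ such intervals. Since $n^{k+r}\le e^\Delta$ and $\Delta>4$, their total length is at most

$$200\Delta^2n^{2k+3r+1}e^{-8\Delta}\le200\Delta^2e^{-5\Delta}<e^{-\Delta}.$$

Some translate of the grid $e^{-\Delta}\mathbb Z$ therefore misses them all. Rounding down to it is constant on each interval, so every argument of $f$ in (1) is $(j+p)$-local. The same rounding is used on every input, so the new states are invariant. □

Apply Lemma 4 to the $L$ layers in turn. The final states are $h$-local. The only block of height $h$ has $s$ and $t$ as its terminals, so the state at $(s,t,\dots,t)$ does not depend on its bit. This proves (b). □

### Theorem 2 (every order and arity)

*Part (i).* Take $q=2$ in Theorem 3. Then $m\le17\Delta$ and $14mq^4\le4000\Delta$. If $n\ge(4000\Delta)^{(2r-1)L}$, the rounded network gives the same answer on both graphs of the hard pair.

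*Part (ii).* Store a reflexive relation $C$ on pairs, initially the edges together with equality. We preserve the property that $C$ relates only reachable pairs. Put $J=\max(1,\lfloor r/2\rfloor)$. It suffices for each layer to add every pair joined by at most $d^J$ steps of $C$.

For $r=1$, use the gates $C_{aa'}$, the cap $t_0=\frac12$, the source $[a=u_1]$ and the sink $[a'=u_2]$. Then $X_u=0$ if $u_2$ is unreachable from $u_1$. If it is within $d$ steps of $C$, then

$$X_u\ge(2n)^{-d}>2n^{-2d}\ge2e^{-\Delta}.$$

Testing whether the perturbed sum exceeds $e^{-\Delta}$ gives the new relation.

For $r\ge2$, let $\mathrm{Test}_0(v,v')$ return $C_{vv'}$. Let $\mathrm{Test}_i(v,v')$ make $(2n)^d$ trials. A trial sets $w=v$ and repeats the following $d$ times: draw $w'$ uniformly, abandon the trial unless $\mathrm{Test}_{i-1}(w,w')$ accepts, and set $w=w'$. The test accepts if some completed trial ends at $v'$.

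It accepts only reachable pairs. By induction it accepts pairs within $d^i$ steps of $C$ with probability at least $\frac12$, because each trial succeeds with probability at least $(2n)^{-d}$.

The procedure $\mathrm{Test}_J(u_1,u_2)$ uses $2J\le r$ vertex registers. Each level multiplies the number of elementary draws, copies and tests by at most $5d(2n)^d\le n^{3d}$. So it halts within $T=n^{3dJ}\le e^{3\Delta/4}$ steps.

Encode its control state in the mode and its transition probabilities in the gates, with no gates out of halting modes. Start with all registers at $u_1$, let the sink indicate acceptance, and put $t_0=1-1/(2T)\le1-e^{-\Delta}$. Then $X_u=0$ on unreachable pairs, and $X_u\ge\frac12t_0^T\ge\frac14$ within $d^J$ steps. The threshold $\frac18$ separates these cases despite the error.

For the last claim of the theorem, its hypotheses give $d\ge\lfloor\Delta^{1/3}/2\rfloor$, so $\log d=\Theta(\log\Delta)$. Also $J\ge r/3$. Parts (i) and (ii) then match up to a constant factor in $L$. □

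### Theorem 1 (depth–margin law)

Theorem 2(ii) gives a reach of $\lfloor\Delta/(2\log n)\rfloor^L\ge(\Delta/(4\log n))^L$.

For the converse, use Bertrand's postulate to choose a prime $q$ between $\frac12n^{\delta/(5L)}$ and $n^{\delta/(5L)}$. For large $n$, Theorem 3 then has $m\le67L\Delta/(\delta\log n)$, and

$$(14mq^4)^L\le(938L/\delta)^L\,n^{1-\delta/5}\le n.$$

So no network reaches $2(5m+1)^L$, which is at most $2\big(402L\Delta/(\delta\log n)\big)^L$. □

### Theorem 4 (samplers)

Take $q=2$, $h=p$ and $m=\lfloor n^{1/p}/224\rfloor$, so that the graphs fit on $n$ vertices. Lemma 3 holds for any $m\ge1$. Apply it with $j=0$, $u=(s,t)$ and atomic types as states. Error at most $1/3$ forces $n^22^{-m}T\ge1/3$. □

### Corollary 5

Fix a sentence, treat $s$ and $t$ as markers, and let $k=r\ge2$ bound its number of vertex variables. We evaluate one subformula per layer. The state at $u$ records its truth value under the assignment $u$, for every value of the number variables. Atoms, connectives and quantifiers over numbers need only $f$. Unused entries of a walk's tuple are pinned to $u_1$.

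To count or quantify over vertices, use channels with zero gates, sink 1 and the subformula's indicator as source. Their sums are the required counts, which survive errors below $\frac12$.

A symmetric transitive closure asks for connectivity in an undirected graph on at most $K=n^{O(1)}$ tuples. Use one channel for each assignment to the number variables, and store the number entries of the walk's tuple in the mode. Give each edge the gate 1, let source and sink indicate the two endpoints, and put $t_0=1-1/(2K^3)$.

The sum is 0 if the endpoints are disconnected. Otherwise the simple random walk from one to the other has a hitting time $\tau$ with $\mathbb E\tau\le K^3$ [3]. By Jensen's inequality,

$$X_u\ge\mathbb E\,t_0^\tau\ge t_0^{K^3}\ge\tfrac12.$$

So a network of constant depth, order and arity evaluates the sentence at margin $O(\log n)$. By Theorem 2(i) it cannot decide reachability on acyclic graphs for large $n$. The logic TC+C defines reachability and contains STC+C, so the inclusion is strict. □
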